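\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\us}{\underline{s}}
\newcommand{\uu}{\underline{u}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Random phase model of many-body quantum chaos:\\
A short proof of two orders of the form factor far below the Heisenberg time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The random phase model is one of the few systems of spins $1/2$ whose spectral form factor $K(t)$ has been connected to random matrix theory beyond the linear ramp. It consists of $\ell$ spins kicked by a transverse field $h$, with an independent uniform phase for each of the $\N=2^\ell$ configurations. Kos, Ljubotina and Prosen [Phys. Rev. X 8, 021062 (2018)] derived the two leading orders of $K(t)$ by evaluating several families of diagrams and observing that they almost cancel. Here we give a short proof in which no off-diagonal diagram is evaluated and every remainder is bounded. For each fixed $h$ with $|\cos 2h|<1$ there are $C,\epsilon>0$ such that, as $\ell\to\infty$, $K(t)\simeq 2t[1+(\cos 2h)^t]^\ell$ for $3\le t\le\N^\epsilon$, and $K(t)=2t-2t^2/\N+\Ord(t^3/\N^2)$ for $C\ell\le t\le\N^\epsilon$. Later times are not covered. The idea is to pair the two Feynman paths along $m$ prescribed time windows and let unitarity sum over everything else. To the required accuracy the result is a cubic polynomial in $m$, and inclusion--exclusion identifies $K(t)$ with its value at $m=0$.
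\end{abstract}

\maketitle

\section{Introduction}

Random matrix theory (RMT) is expected to describe the level fluctuations of any sufficiently chaotic quantum system \cite{BGS}. Most attempts to explain this go through the spectral form factor $K(t)$, the Fourier transform of the pair correlation of levels, because it is a sum over pairs of closed paths. In the semiclassical setting, Berry \cite{Berry} obtained its linear ramp by pairing each orbit with itself or with its time reverse. Sieber and Richter \cite{SR} traced the next order to partners which run through one loop in opposite directions, and M\"uller et al.\ \cite{Muller} extended the argument to the whole power series.

Quantum graphs offer a discrete version of the problem, in which the propagator is a fixed unitary matrix times a diagonal matrix of random phases \cite{Tanner}. There Berkolaiko, Schanz and Whitney \cite{BSW} summed the Sieber--Richter pairs by combining classical mixing with unitarity. Showing that the remaining pairs do not matter is a separate difficulty, particularly when self-intersections are close together \cite{Berkolaiko}. Rigorous leading-order results for two ensembles of random graphs were recently obtained by Maltsev and Osman \cite{MO}.

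For spins $1/2$, which have no classical limit, Kos, Ljubotina and Prosen \cite{KLP} introduced the random phase model (RPM) and expanded its form factor in partition functions of twisted Ising rings. To reach the second order they identify the dominant twisted rings (the X and XX diagrams), compute their values and multiplicities, and subtract paths that visit a configuration twice. The resulting four sums cancel down to the RMT term. All other diagrams are discarded without a bound on their total. Kumar, Prosen and Roy \cite{KPR} extended the calculation to general kicks and to all three Dyson classes. They organize the cancellation by rules for reduced diagrams, and keep only double repetitions. We know of no earlier derivation of the second order of the RPM that controls the remainder.

The purpose of this article is to show that the classification, the evaluation and the cancellation of diagrams can all be skipped. About an individual off-diagonal diagram we need only a crude upper bound, which shows that, among several well-separated time windows, the two paths are paired along at least one. The sum of \emph{all} diagrams paired along given windows is then computed at once.

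The Ising representation and the identification of the leading term are due to Ref.~\cite{KLP}. Replacing a long paired stretch by the uniform distribution and then using unitarity is the method of Ref.~\cite{BSW}, and the reversal that produces the second order is that of Ref.~\cite{SR}. What we add is the bound on a general diagram and the inclusion--exclusion over windows, which acts as a rigorous form of the familiar replica limit. No result of these papers is assumed.

\subsection{The random phase model and its form factor}

Let $\us\in\{0,1\}^\ell$ label the $\N=2^\ell$ spin configurations. The Floquet propagator of the RPM is $VW$, where
\begin{equation}
V=v^{\otimes\ell},\qquad
v=\begin{pmatrix}\cos h& i\sin h\\ i\sin h&\cos h\end{pmatrix},
\end{equation}
and $W$ is diagonal with entries $z_{\us}=e^{-i\theta_{\us}}$. The phases $\theta_{\us}$ are independent and uniform on $[0,2\pi)$. We work with the conjugate matrix $U=W^{1/2}VW^{1/2}$, which is unitary and symmetric, and define
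\begin{equation}
K(t)=\av{|\tr U^t|^2},\qquad t=1,2,\ldots
\end{equation}
The RMT prediction for the orthogonal class, below the Heisenberg time $t=\N$, is
\[
2t-t\ln(1+2t/\N)=2t-2t^2/\N+\cdots .
\]
Put $\lambda=\cos 2h$. As in Ref.~\cite{KLP}, we exclude the non-ergodic points $\lambda=\pm1$, so no entry of $v$ vanishes.

\begin{theorem}
Fix $h$ with $|\lambda|<1$. There are $\delta,\epsilon,C>0$ such that, for all large $\ell$ and all $3\le t\le\N^\epsilon$,
\begin{equation}
K(t)=2t\,(1+\lambda^t)^\ell\,\big[1+\Ord(\N^{-\delta})\big].
\label{first}
\end{equation}
If in addition $t\ge C\ell$, then
\begin{equation}
K(t)=2t-\frac{2t^2}{\N}+\Ord\!\left(\frac{t^3}{\N^2}\right).
\label{second}
\end{equation}
All constants, including the implied ones, depend only on $h$.
\end{theorem}

In the range of Eq.~\eqref{first} we thus have $K(t)\simeq2t$ once $\ell|\lambda|^t$ is small, that is, beyond the time $t^*=\ln\ell/\ln(1/|\lambda|)$.

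These are the two formulas of Ref.~\cite{KLP}, for the same fields, with the same order of remainder and with an onset of Eq.~\eqref{second} linear in $\ell$. One difference should be kept in mind. That work expands formally in $1/\N$ and asks only that $t$ be much smaller than $\N$. Our estimates hold up to the exponentially long time $2^{\epsilon\ell}$, but $\epsilon$ is small, and we do not prove them for $\N^\epsilon<t\ll\N$.

\section{Window expansion of the spectral form factor}
\label{sec:windows}

Write $\tr U^t$ and its complex conjugate as sums over closed paths. Their times label the sites of a first ring $1,\ldots,t$ and a second ring $1',\ldots,t'$:
\begin{equation}
K(t)=\sum_{\rm paths}\Big\langle\prod_{\tau=1}^t z_{\us_\tau}z^*_{\us_{\tau'}}\Big\rangle
\prod_{\tau=1}^t V_{\us_\tau\us_{\tau+1}}V^*_{\us_{\tau'}\us_{(\tau+1)'}}.
\label{paths}
\end{equation}
We average with the moment--cumulant formula \cite{Speed} (see Ref.~\cite{NS} for such expansions of random phases). For bounded random variables it states that $\av{\prod_i X_i}=\sum_P\prod_{B\in P}\kappa(B)$, where $P$ runs over the partitions of the index set and
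\begin{equation}
\kappa(B)=\sum_{Q}(-1)^{|Q|-1}(|Q|-1)!\prod_{D\in Q}\Big\langle\prod_{i\in D}X_i\Big\rangle,
\label{cumulant}
\end{equation}
with $Q$ running over the partitions of $B$. A cumulant is multilinear, and it vanishes if its variables split into two nonempty independent groups.

Hence a block contributes to Eq.~\eqref{paths} only if all its sites carry the same configuration. By invariance under $z\to e^{i\phi}z$, it must also have the same number $n$ of sites on each ring. Its cumulant is then a number $\kappa_n$, with $\kappa_1=1$.

We call a partition $P$ of the $2t$ sites into such balanced blocks a \emph{diagram}, and a block with $n=1$ a \emph{pair}. Let $\kappa_P$ be the product of the cumulants of the blocks. The path sum factorizes over the $\ell$ spins, so that, exactly,
\begin{equation}
K(t)=\sum_P\kappa_PZ_P^\ell,\qquad Z_P=\sum_sA(s)A'(s)^*.
\label{diagrams}
\end{equation}
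Here $s$ assigns a value $0$ or $1$ to each block, and thereby to each site, and
\[
A(s)=\prod_\tau v_{s_\tau s_{\tau+1}},\qquad
A'(s)=\prod_\tau v_{s_{\tau'}s_{(\tau+1)'}}.
\]

A link $(\tau,\tau+1)$ of the first ring is \emph{intact} if both its ends belong to pairs and their partners are neighbours on the second ring. Otherwise it is \emph{broken}. Let $b(P)$ be the number of broken links.

For $t\ge3$, the diagrams with $b=0$ are the $2t$ rotations and reflections of the ring. Each has $\kappa_P=1$ and $Z_P=1+\lambda^t$, because $v$ is symmetric and the Ising transfer matrix $(|v_{ss'}|^2)$ has eigenvalues $1$ and $\lambda$. For all other diagrams the following bounds suffice. They are proved in Appendix A.

\begin{lemma}\label{lem:bound}
For $|\lambda|<1$ there is $\rho=\rho(h)<1$ such that, for all $t\ge3$ and $b\ge1$,
\[
|Z_P|\le(1+\lambda^t)\rho^{b(P)},\qquad
\sum_{P:\,b(P)=b}|\kappa_P|\le(2t)^{5b}.
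\]
\end{lemma}

Choose $\delta\in(0,\frac12]$ so that both $\rho$ and $(1+|\lambda|)/2$ are at most $2^{-2\delta}$. Set $k=\lceil2/\delta\rceil\ge4$ and $\epsilon=\delta/(3k)$. From now on $\ell$ is large and $3\le t\le\N^\epsilon$, so that
\begin{equation}
(2t)^k\le\N^{\delta/2}.
\label{small}
\end{equation}
Then $(2t)^5\rho^\ell\le\N^{-\delta}$, and a geometric series gives
\begin{equation}
\sum_{P:\,b(P)\ge b}|\kappa_PZ_P^\ell|\le2(1+\lambda^t)^\ell\N^{-\delta b}
\label{tail}
\end{equation}
for every $b\ge1$. The case $b=1$ proves Eq.~\eqref{first}.

For the second order, let $L$ be the least integer $L\ge3$ with $|\lambda|^L\le\N^{-3k}$, and assume $t\ge2kL$. Since $L=\Ord(\ell)$, this holds when $t\ge C\ell$ for a suitable $C$. On the first ring fix $k$ arcs of $L$ links each, separated by at least $L$ links. We call them \emph{windows}.

For a set $S$ of windows, let $K_S$ be the part of the sum \eqref{diagrams} in which every link of every window in $S$ is intact. In particular $K_\emptyset=K(t)$. By inclusion--exclusion, $\sum_S(-1)^{|S|}K_S$ is the sum over diagrams with a broken link in each window. These have $b\ge k$, and $(1+\lambda^t)^\ell\le2$, so Eq.~\eqref{tail} yields
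\begin{equation}
K(t)=\sum_{S\ne\emptyset}(-1)^{|S|+1}K_S+\Ord(\N^{-2}).
\label{sieve}
\end{equation}

\section{Intact windows: Unitarity gives the second order}
\label{sec:unitarity}

Fix a set $S$ of $m\ge1$ windows. They are separated on the first ring by \emph{gaps} of $\alpha_1,\ldots,\alpha_m\ge L$ links. If the windows are intact, their partners form $m$ disjoint directed arcs on the second ring, separated by gaps of $\beta_1,\ldots,\beta_m\ge1$ links, and
\[
\sum_i\alpha_i=\sum_i\beta_i=t-mL .
\]
There are at most $(2t)^m$ such \emph{placements} of the partner arcs.

Given a placement, the rest of the diagram is an arbitrary balanced partition of the remaining sites. We sum over it by reading the moment--cumulant formula backwards, which restores the phase average on those sites. The phases of the paired sites can be reinserted freely, since $zz^*=1$. Thus \emph{the diagrams with a given placement add up to the path sum \eqref{paths}, restricted only by the condition that the two paths agree on the paired arcs}.

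Now sum over the configurations at all sites except the $2m$ window ends, which the two paths share. Each gap of the first ring becomes a matrix element of $U^{\alpha_i}$, and each gap of the second ring one of $U^{-\beta_j}$. Each window becomes a matrix element of $T^L$, where $T_{\us\,\uu}=|V_{\us\,\uu}|^2$. All these matrices are symmetric, so directions play no role.

The matrix $T$ fixes the constant vector, and its other eigenvalues are $\lambda,\ldots,\lambda^\ell$. Therefore
\begin{equation}
\big|(T^L)_{\us\,\uu}-1/\N\big|\le|\lambda|^L\le\N^{-3k}.
\end{equation}
All matrix elements involved have modulus at most one. Replacing every window by $1/\N$ thus changes $K_S$ by at most $(2t)^m\N^{2m}\,m\,\N^{-3k}=\Ord(\N^{-2})$.

After this replacement, each end is attached to just one gap from each ring. The gaps therefore close up into loops that alternate between the rings. By unitarity a loop equals $\tr U^n$, where $n$ is the sum of its $\alpha$'s minus the sum of its $\beta$'s. Write $m-g$ for the number of loops and $x_n=\N^{-1}\tr U^n$.

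Rotations and reflections of the second ring let us fix the partner arc of one window, at the cost of a factor $2t$. A placement is then specified by the $\beta$'s and by an \emph{arrangement}, meaning the order and directions of the other arcs. We obtain
\begin{equation}
K_S=2t\sum_{\rm arr.}\sum_{\beta}\N^{-g}\av{x_{n_1}\cdots x_{n_{m-g}}}+\Ord(\N^{-2}).
\label{loops}
\end{equation}
In each term the exponents sum to zero and satisfy $|n_i|\le t$.

Consider first the terms of the double sum in which all exponents vanish. Since $x_0=1$, they only have to be counted.

(i) If $g=0$, each gap of the second ring joins the same two ends as a gap of the first. The arrangement is the original one, and $\beta_i=\alpha_i$. This contributes $1$.

(ii) If $g=1$, exactly two gaps $i<j$ have their four ends joined in a new way. Of the two new ways, one would split the ring in two, and the other reverses the part between the gaps. The two new lengths are positive and add up to $\alpha_i+\alpha_j$, while the other lengths are unchanged. This contributes
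\[
\sum_{i<j}\frac{\alpha_i+\alpha_j-1}{\N}=\frac{(m-1)(t-mL)-\binom m2}{\N}.
\]

(iii) If $g\ge2$, one $\beta$ in each loop is determined by the others, which leaves at most $t^g$ choices. The number of arrangements is bounded in terms of $k$. This contributes $\Ord(t^2/\N^2)$.

The other terms involve the fluctuating traces $x_n$ with $n\ne0$. They are treated in Appendix B.

\begin{lemma}\label{lem:rest}
For $2kL\le t\le\N^\epsilon$, the terms of the double sum in Eq.~\eqref{loops} with a nonzero exponent add up to $c_2\binom m2+c_3\binom m3+\Ord(t^2/\N^2)$, where $c_2$ and $c_3$ do not depend on $S$.
\end{lemma}

Altogether $K_S=2t\,p(m)+\Ord(t^3/\N^2)$ for $1\le m\le k$, where
\begin{align}
p(m)={}&1+\frac{(m-1)(t-mL)}{\N}\nonumber\\
&+\Big(c_2-\frac1\N\Big)\binom m2+c_3\binom m3 .
\label{poly}
\end{align}
This polynomial has degree at most $3<k$, so its $k$th finite difference vanishes:
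\[
\sum_{m=1}^k(-1)^{m+1}\binom km p(m)=p(0)=1-\frac t\N .
\]
Inserting this in Eq.~\eqref{sieve} gives
\[
K(t)=2t\Big(1-\frac t\N\Big)+\Ord\!\left(\frac{t^3}{\N^2}\right),
\]
which is Eq.~\eqref{second}. \hfill$\square$

\section{Conclusion}

For fixed $h$ with $|\cos2h|<1$ and times $C\ell\le t\le\N^\epsilon$, the second order of the RPM form factor comes down to one count. Each of $m$ gaps can be reconnected with $m-1$ others, and at $m=0$ this factor is $-1$. The quantities $L$, $c_2$ and $c_3$, which depend on the field, drop out because they multiply polynomials that vanish at $m=0$. This takes the place of the cancellation between diagrams in Refs.~\cite{KLP,KPR}. Repeated configurations and nearby crossings need no evaluation, since they are contained in the powers of $U$.

Several questions remain. i) The restriction $t\le\N^\epsilon$ comes from estimating remainders by absolute values, and reaching the Heisenberg time would require a different estimate. We have also not optimized the dependence of $C$ and $\epsilon$ on $h$. ii) Increasing $k$ and $L$ makes Eqs.~\eqref{sieve} and \eqref{loops} more accurate, so they may give access to higher orders. iii) The agreement between the RPM and deterministic kicked Ising chains, observed numerically in Ref.~\cite{KLP}, is not addressed by our argument.

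\section{Appendixes}

{\bf Appendix A: The cost of broken links.--}
We prove Lemma~\ref{lem:bound}. The number $Z_P$ is the inner product of the vectors $A$ and $A'$. Blocks larger than pairs make these vectors short, and broken links between pairs keep them from being parallel. Below, $q<1$ is a constant depending only on $h$, and $\|\cdot\|$ is the Euclidean norm of the entries.

\emph{Norms.} Let $r=t-|P|$. The weights $\prod_\tau|v_{s_\tau s_{\tau+1}}|^2$ on $\{0,1\}^t$ define an Ising ring with partition function $1+\lambda^t$. No entry of $v$ vanishes, so a spin takes any given value with probability at most $q$, conditionally on any values of any other spins. Being constant on the blocks requires $r$ spins to copy a representative of their block. Revealing these spins one at a time, on either ring, gives
\begin{equation}
\|A\|^2,\ \|A'\|^2\le(1+\lambda^t)q^r .
\label{norms}
\end{equation}

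\emph{Angle.} At most $2r$ sites of the first ring lie in blocks larger than pairs. Hence at least $b(P)-4r$ broken links join two pairs, and those two pairs are not neighbours on the second ring. Among these links, greedily select $j$ such that no end of one equals or neighbours, on either ring, an end of another. The ends of a link and their neighbours make up at most $8$ blocks, so each selection uses up at most $16$ candidates. Thus we can take $j\ge(b(P)-4r)/16$.

Fix the spins of all blocks except the $2j$ selected ends. Up to scalar factors, $A$ and $A'$ become tensor products of $2\times2$ matrices $M$ and $M'$, one for each selected link, indexed by the spins $\sigma,\sigma'$ at its ends. On the first ring,
\[
M_{\sigma\sigma'}=v_{y\sigma}\,v_{\sigma\sigma'}\,v_{\sigma'y'},
\]
where $y,y'$ are the fixed neighbouring spins. This is one of four matrices, all invertible. After enlarging $q<1$, its largest singular value is therefore at most $q\|M\|$. On the second ring the two ends are not neighbours, so $M'$ has rank one. It follows that
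\[
\Big|\sum_{\sigma,\sigma'}M_{\sigma\sigma'}(M'_{\sigma\sigma'})^*\Big|\le q\,\|M\|\,\|M'\| .
\]
Multiply over the selected links and apply the Cauchy--Schwarz inequality to the sum over the fixed spins. With Eq.~\eqref{norms}, this gives
\[
|Z_P|\le q^j\|A\|\,\|A'\|\le(1+\lambda^t)q^{j+r}.
\]
Since $j+r\ge b(P)/16$, the first bound holds with $\rho=q^{1/16}$.

\emph{Counting.} There are at most $t^b$ choices of $b\ge1$ broken links. They cut the first ring into $b$ arcs, and each site of a block larger than a pair is an arc by itself. A block-preserving bijection between the rings acts on each arc as a rotation or a reflection, which gives at most $(2t)^b$ possibilities. The diagram is then determined by which one-site arcs share a block, for which there are at most $b^b\le t^b$ choices.

By Eq.~\eqref{cumulant}, $|\kappa_n|$ is at most the number of ordered partitions of $2n$ objects, so $|\kappa_n|\le(2n)^{2n}\le(2t)^{2n}$. The blocks with $n\ge2$ contain at most $b$ sites of the first ring, so $|\kappa_P|\le(2t)^{2b}$. The product of these four bounds is at most $(2t)^{5b}$. \hfill$\square$

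\medskip

{\bf Appendix B: Terms with fluctuating traces.--}
We prove Lemma~\ref{lem:rest}. For $1\le n\le t$ we have $K(n)\le3n(1+|\lambda|^n)^\ell$. This follows from Eq.~\eqref{first} for $n\ge3$, and from $K(1)=\tr T$ and $K(2)=2\tr T^2-\sum_{\us}T_{\us\,\us}^2$ otherwise. Since $x_{-n}=x_n^*$, the choices of $\delta$ and $L$ give
\begin{align}
\av{|x_n|^2}&\le3t\,\N^{-1-2\delta}, && 1\le|n|\le t,\label{m2}\\
\av{|x_n|^2}&\le6t\,\N^{-2}, && L\le|n|\le t.\label{m2long}
\end{align}

By Parseval's identity, a trigonometric polynomial $f$ of the phases with zero mean satisfies $\av{|f|^2}\le\sum_{\us}\av{|\partial f/\partial\theta_{\us}|^2}$. Take $f=x_n^2$, whose mean vanishes because it is homogeneous of degree $2n\ne0$ in the $z$'s. We have $|\partial x_n/\partial\theta_{\us}|=|n\,(U^n)_{\us\,\us}|/\N\le t/\N$. With Eqs.~\eqref{m2} and \eqref{small}, this gives
\begin{equation}
\av{|x_n|^4}\le\frac{4t^2}{\N}\av{|x_n|^2}\le\N^{-2-\delta}
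\label{m4}
\end{equation}
for $1\le|n|\le t$.

Now take a term of the double sum in Eq.~\eqref{loops} with $d\ge1$ nonzero exponents. They sum to zero, so $d\ge2$. By H\"older's inequality and $|x_n|\le1$, the term is $\Ord(t\,\N^{-2-\delta/2})$ in each of the following cases:
\begin{itemize}
\item $g\ge1$, by Eq.~\eqref{m2} for two factors;
\item $d\ge4$, by Eq.~\eqref{m4} for four factors;
\item $d=3$ and some $|n_i|\ge L$, by Eq.~\eqref{m2long} for that factor and Eq.~\eqref{m4} for the other two.
\end{itemize}
There are at most $(2t)^k\le\N^{\delta/2}$ terms, so these cases contribute $\Ord(t/\N^2)$.

All other terms have $g=0$, and so are labelled by their exponents $n_i=\alpha_i-\beta_i$. Those with $d=2$ and exponents $n,-n$ with $|n|\ge L$ number $\Ord(t)$. By Eq.~\eqref{m2long} they contribute $\Ord(t^2/\N^2)$.

We are left with $d\in\{2,3\}$ and all $|n_i|<L$. Here the constraint $\beta_i\ge1$ is automatic, because $\alpha_i\ge L$. Each of the $\binom md$ choices of gaps carrying the nonzero exponents therefore contributes the same amount,
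\[
c_d=\sum_{\substack{0<|n_1|,\ldots,|n_d|<L\\ n_1+\cdots+n_d=0}}\av{x_{n_1}\cdots x_{n_d}},
\]
which does not depend on $S$. \hfill$\square$

\end{document}
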